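# Optimal precision of monotone decoders against absorbing sets in Low-Density Parity-Check codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomasoni, Bellini and Ferrari showed that a saturated Min-Sum decoder can deactivate absorbing sets with negative threshold. We ask what can be deactivated by any time-invariant monotone decoder with messages in $\{-K,\dots,K\}$, on left-regular codes of degree at least three. The relevant parameter is the *depth* of a set, that is, the number of rounds that erasure decoding needs to recover it. In their model, where the rest of the graph has converged, we prove that one decoder can deactivate all sets of depth at most $h$, for $h\ge2$, if and only if $K\ge (h-1)^2+2$. The optimal rule is explicit. Hence every absorbing set that contains no stopping set can be deactivated.

We then drop the assumption of convergence, for regular Tanner graphs in which the sets are embedded far apart in a locally sparse graph of large girth. There the optimal rule corrects a linear number of errors, while every monotone decoder with smaller $K$ fails, on some of these graphs, on a pattern of bounded weight. The rule can also be added to a Min-Sum decoder whose channel values saturate below its messages. If the graph also has few short cycles, the block error probability is then exponentially small on any given symmetric channel where Min-Sum density evolution converges to saturation.

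## I. Introduction

Error floors of Low-Density Parity-Check (LDPC) codes are attributed to small subgraphs of the Tanner graph. On the erasure channel these are the *stopping sets* [1]. On other channels a much larger family is involved, known as *trapping sets* [2] or *absorbing sets* (ASs) [3]. Their effect depends strongly on how the decoder quantizes and saturates its messages [4], [5], [6].

Tomasoni, Bellini and Ferrari [7] made this dependence quantitative for elementary ASs with variable degree three. They assume that the rest of the graph has converged, and allow any initial messages inside the AS. Each AS then has a threshold $\tau$ under saturated Min-Sum (MS) decoding. When $\tau<0$, a low saturation level for the channel values *deactivates* the AS. When $\tau\ge0$, no saturation level does. In [8] the threshold computation is extended to scaled MS, and an example shows that scaling lowers thresholds.

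Zhang and Siegel [9] proved that decoders with unbounded messages correct a trapping set that contains no stopping set, provided that all channel values outside it are correct and a separation hypothesis holds. They proposed a quantizer with a large range and evaluated it by simulation. Planjery, Declercq, Danjean and Vasić [10] treat the variable node rule as a free lookup table, and select good tables by testing them on lists of trapping sets. These works do not determine how many levels are needed to defeat a whole class of sets.

In this paper we determine that number for monotone decoders. We rate a set by its *depth*, which does not depend on the decoder. In the model of [7], for every variable degree $d_v\ge3$ and every $h\ge2$, the least saturation level that allows all sets of depth at most $h$ to be deactivated is
$$K^*(h)=(h-1)^2+2 .$$
The sets may be arbitrarily large and need not be elementary. For instance, a 3-bit table deactivates all sets of depth two. These include a $(6,2)$ AS that saturated MS cannot deactivate at any precision.

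The same value governs the complete decoder, started from zero messages, on regular graphs whose problematic sets are embedded far apart in a locally sparse graph of large girth. For this part we follow the two-phase approach of Burshtein and Miller [11] and of Korada and Urbanke [12]. A first phase leaves few bad messages, and a worst-case argument controls the second. In those works the second phase relies on expansion. Here the graph may contain linearly many small sets that expand poorly.

Section II defines the model. Section III proves the lower bound, and Section IV gives the optimal rule. Sections V and VI treat the whole graph, under worst-case and random errors. Section VII discusses the size of the sets and other check node rules. Conclusions are in Section VIII.

## II. System model and definitions

All variable nodes (VNs) have degree $d_v\ge3$. The decoders are symmetric, so we assume that the all-zero codeword is sent. Channel values are integers $\lambda\in[-L,L]$ with $L\ge1$, and positive values favor the right bit. Messages are integers in $[-K,K]$ with $K\ge1$.

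Check nodes (CNs) use the MS rule: the product of the signs times the smallest magnitude. We will often use that
$$\text{the output of a CN is at least its smallest input.}\tag{1}$$
Indeed, a negative output requires a negative input of at least the same magnitude, and a nonnegative output is the smallest magnitude.

A VN with channel value $\lambda$ sends $\Phi(\lambda;m_1,\dots,m_{d_v-1})$ to a CN, where the $m_i$ come from its other CNs. The schedule is parallel. Unless stated otherwise, "message" means a message sent by a VN, and messages are $0$ at iteration $0$.

**Definition II.1.** The decoder is *monotone* if $\Phi$ is invariant under permutations of the $m_i$ and

- **(M1)** $\Phi$ is nondecreasing in $\lambda$ and in every $m_i$;
- **(M2)** $\Phi(-\lambda;-\mathbf m)=-\Phi(\lambda;\mathbf m)$;
- **(M3)** $\Phi(L;m,\dots,m)>m$ for $0\le m<K$.

Monotonicity in the messages and symmetry are the usual requirements [10], [12]. Condition (M3) only says that $K$ is the true saturation level: if it fails at $m$, no message ever exceeds $m$ in magnitude. By (M3), the noiseless messages
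$$z_0=0,\qquad z_{t+1}=\Phi(L;z_t,\dots,z_t)$$
equal $K$ for $t\ge K$. Saturated MS, which clips $\lambda+\sum_i m_i$ to $[-K,K]$, is monotone.

The bit decision can be any symmetric rule with two properties. It is right when all CN outputs received by the VN equal $K$. It is wrong, or a tie, when $\lambda=-L$ and none of them is positive. Ties count as errors.

A set $\mathcal D$ of $a$ VNs is an $(a,b)$ AS if $b$ CNs have an odd number of neighbors in $\mathcal D$, and every VN of $\mathcal D$ has more even than odd CNs [3]. It is *elementary* if no CN has more than two neighbors in $\mathcal D$. Two VNs that share a CN are *joined*.

**Definition II.2** (after [7]). In the *local model* of $\mathcal D$, all VNs outside $\mathcal D$ always send $K$. The decoder *deactivates* $\mathcal D$ if all messages from $\mathcal D$ are eventually equal to $K$, for all channel values and all initial messages in $\mathcal D$.

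**Definition II.3.** A *peeling round* removes from a set all VNs that have a CN with no other neighbor in the set. The *depth* of $\mathcal D$ is the number of rounds needed to empty it.

The depth is infinite exactly when $\mathcal D$ contains a nonempty stopping set. Otherwise it is at most $|\mathcal D|$. Inside an elementary set, a stopping set is the support of a codeword.

**Problem II.1.** Find the least $K=K^*(h)$ for which some monotone decoder deactivates every set of depth at most $h$.

Much of the analysis uses only the functions
$$f(w,x)=\Phi(-L;w,x,\dots,x),\qquad \nu(x)=\max(x-1,-K).$$

**Theorem II.1.** For every monotone decoder and every $x\le0$,
$$f(x,x)\le\nu(x),\tag{2}$$
$$f(-x,x)\le0,\tag{3}$$
$$f(0,x)\le f(x,0),\tag{4}$$
$$f(-x,0)\le-f(x,0).\tag{5}$$

*Proof.* For $x>-K$, (2) follows from (M2) and (M3). The case $x=-K$ then follows from (M1).

Conditions (M1) and (M2) give $\Phi(-L;\mathbf m)\le-\Phi(-L;-\mathbf m)$. Taking $\mathbf m=(-x,0,\dots,0)$ proves (5). The vector $\mathbf m=(-x,x,0,\dots,0)$ is a permutation of $-\mathbf m$, so $\Phi(-L;\mathbf m)\le0$, and (3) follows by monotonicity. Finally, (4) holds because $(0,x,\dots,x)\le(0,x,0,\dots,0)$. ∎

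## III. Barriers and a lower bound on the precision

Consider the local model of an elementary set, with all channel values equal to $-L$. Even CNs forward messages and odd CNs send $K$. One iteration is therefore a nondecreasing map of the vector of messages.

**Definition III.1.** A *barrier* is a vector of messages none of whose entries increases under this map.

A trajectory that starts at or below a barrier stays there. A barrier with an entry smaller than $K$ thus rules out deactivation.

For $h\ge2$, build an elementary set $\mathcal T_h$ as follows. Take two complete $(d_v-1)$-ary trees of VNs, with layers $1,\dots,h$. Give each root an odd CN. Join the leaves of one tree to those of the other by a $(d_v-1)$-regular bipartite graph. This is an AS with $b=2$. Its depth is $h$, since round $i$ removes layer $i$. For $d_v=3$, $\mathcal T_2$ is a $(6,2)$ AS.

Let the VNs of layer $i$ send $q_i$ to their parents and $p_i$ to the other VNs joined to them. Let the roots send $K$ to the odd CNs. With $p_0=K$ and $q_{h+1}=p_h$, this is a barrier if
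$$p_i\ge f(p_{i-1},q_{i+1})\quad(1\le i\le h),\qquad q_i\ge f(q_{i+1},q_{i+1})\quad(2\le i\le h).\tag{6}$$
We call it a *trapping barrier* if also $p_{h-1}\le0$ and $p_h\le0$. Below such a barrier the leaves receive nothing positive, so their decisions are wrong.

Saturated MS has a trapping barrier for all $K$ and $L$: set $p_1=0$, and set all other $p_i$ and $q_i$ to $-K$. The same vector works with zero channel values. For $d_v=3$, the set $\mathcal T_2$ therefore has $\tau\ge0$ in the sense of [7].

**Theorem III.1.** If $h\ge2$ and $K<(h-1)^2+2$, every monotone decoder has a trapping barrier on $\mathcal T_h$.

*Proof.* Define $\xi_0=-K$ and $\xi_{k+1}=f(\xi_k,0)$. By (2), all $\xi_k$ are negative. Given $0\le k\le h-2$ and a message value $w\le0$, set
$$p_i=-\xi_i\ \ (i\le k),\qquad p_{k+1}=0,\qquad p_{k+2}=w,\qquad p_i=\nu(p_{i-1})\ \ (i\ge k+3).$$
Set also $q_{h+1}=p_h$ and $q_i=\nu(q_{i+1})$. Then $p_{h-1},p_h\le0$, and
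$$q_{k+3}=\max\bigl(w-2(h-k-2),\,-K\bigr).$$

The inequalities (6) for the $q_i$ follow from (2). So do those for $p_i$ with $i\ge k+3$, since there $q_{i+1}\le p_{i-1}\le0$. Those for $p_i$ with $i\le k$ follow from (5) and $q_{i+1}\le0$. By (3), the two remaining inequalities hold whenever
$$q_{k+2}\le\xi_k\qquad\text{and}\qquad f(0,q_{k+3})\le w.\tag{7}$$

Assume that no trapping barrier exists. First take $w=\xi_{k+1}$. If $\xi_{k+1}-\xi_k\le2(h-k-2)$, then $q_{k+2}\le q_{k+3}\le\xi_k$, and (7) follows from (4). Hence
$$\xi_{k+1}-\xi_k\ge2(h-k)-3 .$$
Next take $k=h-2$ and $w=-1$. The second inequality in (7) holds by (2), and $q_h=\max(-2,-K)$. The first inequality must fail, so $\xi_{h-2}\le-3$. Adding up,
$$K=-\xi_0\ \ge\ 3+\sum_{k=0}^{h-3}\bigl(2(h-k)-3\bigr)=(h-1)^2+2 .\qquad∎$$

A finite cover of $\mathcal T_h$ has the same depth and inherits the barrier. The bound therefore also holds for ASs of arbitrarily large girth.

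## IV. An optimal variable node rule

### A. The extended decoder

Start from any monotone rule $\Phi_0$ with saturation level $K_0\ge1$, called the *core*. Fix integers $s\ge1$ and $h\ge2$, and put
$$K_j=K_0+s+(j-1)^2\quad(1\le j\le h),\qquad K=K_h,\qquad K_{h+1}=\infty .$$
Thus $K_j-K_{j-1}=2j-3$ for $2\le j\le h$.

The *rank* of a value $m$ is the largest $j\ge1$ with $|m|\ge K_j$, or $0$ if there is none. Given the inputs $\mathbf m$ of a VN, let $P$ and $Q$ be the largest ranks among the positive and the negative inputs, respectively. An empty maximum is $0$. Let $\mathrm{sat}_0$ denote clipping to $[-K_0,K_0]$, and define
$$
B=\begin{cases}
K_{P-1} & P>Q,\\
-K_{Q-1} & P<Q,\\
0 & P=Q\ge1,\\
\Phi_0(\lambda;\mathrm{sat}_0(\mathbf m)) & P=Q=0.
\end{cases}
$$

**Definition IV.1.** The *extended decoder* uses the rule
$$
\Phi(\lambda;\mathbf m)=\begin{cases}
\max\bigl(B,\ \min(m_{\min}+1,K)\bigr) & m_{\min}\ge K_0,\\
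\min\bigl(B,\ \max(m_{\max}-1,-K)\bigr) & m_{\max}\le-K_0,\\
B & \text{otherwise,}
\end{cases}
$$
where $m_{\min}$ and $m_{\max}$ are the smallest and the largest input.

A message overrules opposite messages of lower rank, and pays one rank for doing so. When the inputs agree, the weakest is raised by one level. Right messages entering a set thus lose one rank per peeling round, while wrong messages need many steps to gain one.

The *minimal* extended decoder has $K_0=s=1$ and $\Phi_0=\mathrm{sign}(\lambda+\sum_i m_i)$, so that $K=(h-1)^2+2$. Table I shows the first case.

**Table I.** The values $\Phi(-1;m_1,m_2)$ of the minimal decoder for $d_v=3$, $h=2$, $L=1$.

| $m_1\backslash m_2$ | −3 | −2 | −1 | 0 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|---|
| **−3** | −3 | −3 | −2 | −2 | −2 | −2 | 0 |
| **−2** | −3 | −3 | −2 | −1 | −1 | 0 | 2 |
| **−1** | −2 | −2 | −2 | −1 | −1 | 1 | 2 |
| **0** | −2 | −1 | −1 | −1 | 0 | 1 | 2 |
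| **1** | −2 | −1 | −1 | 0 | 2 | 2 | 2 |
| **2** | −2 | 0 | 1 | 1 | 2 | 3 | 3 |
| **3** | 0 | 2 | 2 | 2 | 2 | 3 | 3 |

**Theorem IV.1.** The extended decoder is monotone. For every $\lambda$ and every $1\le i\le h$ it has the following properties.

- **(P1)** If some input is $\ge K_i$ and all are $>-K_i$, then $\Phi\ge K_{i-1}$.
- **(P2)** If some input is $\ge K_i$ and all are $>-K_{i+1}$, then $\Phi\ge0$.
- **(P3)** If some input is $\ge-u$ and all are $>-K_{i+1}$, then $\Phi\ge-\max(K_{i-1},u+1)$.
- **(P4)** If all inputs are $\ge-u$, with $u\ge K_0$, then $\Phi\ge-u-1$.
- **(P5)** If all inputs are $\ge u$, with $u\ge K_0$, then $\Phi\ge\min(u+1,K)$.

Moreover, for all $\lambda$ and $m$,
$$\Phi(\lambda;m,K,\dots,K)\ge\min(m+1,K).\tag{8}$$

*Proof.* Raising an input cannot decrease $P$ or increase $Q$. We have $B\ge K_0$ when $P>Q$, $|B|\le K_0$ when $P=Q$, and $B\le-K_0$ when $P<Q$. Within each of these cases $B$ is nondecreasing, so it is nondecreasing overall.

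Write $\Phi=\min(\max(B,B^-),B^+)$. Here $B^-=\min(m_{\min}+1,K)$ if $m_{\min}\ge K_0$, and $B^-=-K$ otherwise, while $B^+(\mathbf m)=-B^-(-\mathbf m)$. Both are nondecreasing, which proves (M1). Condition (M2) and permutation invariance are clear. Condition (M3) comes from the core when $m<K_0$, and from the first case of Definition IV.1 otherwise.

In (P1) we have $P\ge i>Q$, and in (P2) we have $P\ge i\ge Q$. In both cases some input is positive, so $\Phi\ge B$. In (P3) we have $Q\le i$, so $B\ge-K_{i-1}$, and in (P4) we have $B\ge-u$. These two properties then follow from $\Phi\ge\min(B,m_{\max}-1)$. Property (P5) is part of the definition.

Finally, (8) follows from (P2) if $m=-K$, from (P1) if $-K<m<K_0$, and from (P5) if $m\ge K_0$. ∎

### B. Deactivation

**Theorem IV.2.** The extended decoder deactivates every set $\mathcal D$ of depth at most $h$, elementary or not. In the local model, all messages equal $K$ from iteration $4hK$ on.

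*Proof.* We first bound the messages from below by a system of $2h$ scalars, and then show that this system has only one fixed point.

Say that a VN has *level* $k$ if it is removed in round $k$. For each VN $v\in\mathcal D$, choose a CN $c(v)$ whose other neighbors in $\mathcal D$ all have lower level. Call the message from $v$ to $c(v)$ *backward*, and its other messages *forward*. A CN can receive a backward message only from a neighbor whose level exceeds that of all its other neighbors in $\mathcal D$.

Consider scalars $p_1,\dots,p_h,q_1,\dots,q_h$, all initially $-K$, updated in parallel by
$$p_k\leftarrow f(\alpha_k,\beta_k),\qquad q_k\leftarrow f(\beta_k,\beta_k),$$
where
$$\alpha_k=\min(K,p_1,\dots,p_{k-1}),\qquad \beta_k=\min(p_1,\dots,p_h,q_{k+1},\dots,q_h).$$
At every iteration, forward messages of level $k$ are at least $p_k$, and backward ones are at least $q_k$. This follows by induction: by (1), a VN $v$ of level $k$ receives at least $\alpha_k$ from $c(v)$, and at least $\beta_k$ from each other CN.

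The scalar map is nondecreasing and starts from the smallest vector. Its trajectory is therefore nondecreasing, and reaches a fixed point within $2h\cdot2K$ steps. It remains to show that every entry of a fixed point is $K$.

Let $\mu=\max(K_0,-p_1,\dots,-p_h)$. By (P4) and downward induction on $k$,
$$\alpha_k\ge\beta_k\ge-\mu-(h-k).\tag{9}$$
Let $j$ be the largest index in $\{1,\dots,h\}$ with $\mu+j-1\ge K_j$, and put $j=0$ if there is none. For $k\le h-j$ the index $h-k+1$ exceeds $j$, so (9) gives $\beta_k>-K_{h-k+1}$. Starting from $\alpha_1=K_h$, property (P1) yields
$$p_k\ge K_{h-k}\qquad(1\le k\le h-j).\tag{10}$$

Suppose that $j=0$. Then all $p_k\ge K_0$. By (P5) and downward induction, all $q_k\ge K_0$ too. The smallest entry $u$ of the fixed point then satisfies $u\ge\min(u+1,K)$, so $u=K$, as required.

We now exclude $j\ge1$. Put $k_0=h-j+1$. By (9) and the maximality of $j$, we have $\beta_k>-K_{j+1}$ for all $k\ge k_0$. By (10), $\alpha_{k_0}\ge K_j$. Hence (P2) gives $p_{k_0}\ge0$. If $j=1$, all $p_k$ are nonnegative and $\mu=K_0<K_1$, against the definition of $j$.

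For $j\ge2$, put $i=j$ if $\mu+j-1>K_j$, and $i=j-1$ if $\mu+j-1=K_j$. In both cases $\beta_k>-K_{i+1}$ for all $k>k_0$. In the second case this holds because (9) gives $\beta_k\ge-\mu-(j-2)=1-K_j$. Starting from $\alpha_{k_0+1}\ge0$, repeated use of (P3) gives
$$p_{k_0+t}\ge-K_{i-1}-(t-1)\qquad(1\le t\le j-1).$$
Therefore $\mu\le K_{i-1}+j-2$, that is,
$$\mu+j-1\le K_{i-1}+2j-3 .$$
If $i=j$ the right side equals $K_j$, and if $i=j-1$ it is smaller than $K_j$. Both cases contradict the choice of $i$. ∎

Theorems III.1 and IV.2 solve Problem II.1. Larger values of $K$ are obtained by increasing $s$.

**Corollary IV.1.** Let $d_v\ge3$ and $h\ge2$. A monotone decoder with saturation level $K$ that deactivates all sets of depth at most $h$ exists if and only if
$$K\ge K^*(h)=(h-1)^2+2 .$$
The same holds if only elementary ASs have to be deactivated.

With $3,4,5,6,7,8$ bits per message, the largest depths that can be covered are $2,3,4,6,8,12$, respectively.

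## V. Behavior on the whole Tanner graph

The local model is optimistic about the outside of the set and pessimistic about its initial state. We now remove both assumptions. Graphs are $(d_v,d_c)$-regular, with $d_c\ge3$ and $n$ VNs.

### A. Graphs with embedded sets

**Definition V.1.** A Tanner graph $G$ is an *$(h,g,\gamma)$-graph* if it has a set $X$ of VNs, of depth at most $h$, such that the graph $G-X$ obtained by deleting these VNs satisfies the following.

- **(G1)** It has no cycle of length at most $g$, and no path of length at most $g$ between two distinct CNs adjacent to $X$.
- **(G2)** Each of its subgraphs with $k\le\gamma n$ vertices has at most $(1+1/g)k$ edges.

The conditions become stronger as $g$ grows. Apart from its depth, the internal structure of $X$ is arbitrary. The decoder does not know $X$.

**Theorem V.1.** Let $\mathcal D$ be a nonempty finite configuration of depth at most $h$, with VN degree $d_v$ and CN degrees at most $d_c$. For every $g$ there is $\gamma>0$ with the following property. For every $\eta>0$ and infinitely many $n$, there is an $(h,g,\gamma)$-graph in which $X$ consists of $\Omega(n)$ copies of $\mathcal D$ that share no CN, and at most $\eta n$ VNs lie on cycles of length at most $1/\eta$.

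*Proof.* Put $g'=\max(4g,12)$, and draw a random regular Tanner graph $H$ with $n_0$ VNs. Its numbers of cycles of fixed lengths converge to independent Poisson variables [13]. Hence its girth exceeds $g'$ with probability bounded away from zero, and with high probability $o(n_0)$ VNs lie on cycles of length at most $1/\eta$.

The expected number of sets of $k$ vertices that span at least $e=\lfloor(1+1/g')k\rfloor+1$ edges is at most $C^k(k/n_0)^{e-k}$, for a constant $C$. The sum over $k\le\gamma_0n_0$ tends to zero if $\gamma_0$ is small. So we can fix $H$ with girth above $g'$, few short cycles, and no such set.

Take $md_c$ copies of $\mathcal D$. The number of free sockets at their CNs is a multiple of $d_c$. Delete CNs of $H$, pairwise at distance more than $g'$, so as to free the same number of edges. Attach these edges to the free sockets. This is possible for $m$ up to a small constant times $n_0$. A small enough constant also gives $n\le2n_0$ and the condition on $\eta$.

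In what remains of $H$, the VNs that carry a new edge are pairwise at distance more than $g'-2$. This proves (G1).

For (G2), with $\gamma=\gamma_0/2$, it suffices to consider subgraphs of minimum degree at least two. In such a subgraph, every new edge continues into a path of $\lfloor g'/2\rfloor-1$ old vertices, and these paths are disjoint. With $k$ vertices there are thus at most $3k/g'$ new edges, and at most $(1+4/g')k$ edges in all. ∎

### B. Convergence

Call a message *active* if it differs from $K$. Its *predecessors* are the messages of the previous iteration from which it is computed. Put $\rho=2K$.

**Theorem V.2.** Suppose that a monotone decoder satisfies (8). Then every active message at an iteration $t\ge1$ has an active predecessor. If $t\ge\rho$, it is the first of a chain of at most $\rho$ active messages, each a predecessor of the one before, such that the last has two active predecessors through distinct CNs.

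*Proof.* By (8), inputs all equal to $K$ give the output $K$. This proves the first claim.

Suppose that an active message has exactly one input $m\ne K$. By (8) the message exceeds $m$, and by (1) it has a predecessor of value at most $m$. Move to that predecessor and repeat. Values decrease strictly along the chain, and there are only $2K$ active values. ∎

**Theorem V.3.** For every extended decoder there are constants $g$ and $T$ with the following property. For every $\gamma>0$ there is $\gamma'>0$ such that, on every $(h,g,\gamma)$-graph and for all channel values, if $A\le\gamma'n$ messages are active at some iteration, then at most $A/2$ are active $T$ iterations later.

*Proof.* Count iterations from the given one, and let $S$ be the set of VNs that send an active message at iteration $0$. Thus $|S|\le A$. Put $\rho_1=4hK$, and assume $T\ge\rho_1+3\rho$ and $g\ge4T$. Below, $C$ denotes constants that depend only on the degrees and the decoder. Constants $C_T$ may also depend on $T$, but not on $g$.

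Call a message *clean* if its computation tree, traced back to iteration $0$, contains no VN of $X$. By (G1), no nonbacktracking walk in $G-X$ of positive length at most $4T$ has both ends at CNs adjacent to $X$.

*Step 1: every active message at iteration $T$ has, in its computation tree, a clean active message at an iteration at least $T-\rho-\rho_1$.*

Follow the chain of Theorem V.2. Suppose first that one of its messages is sent by a VN of $X$, at iteration $t$. Compare the decoder with the local model of $X$, started from the actual messages at iteration $t-\rho_1$. By Theorem IV.2, the model gives $K$ for that message. Its actual computation tree must therefore contain, at an iteration at least $t-\rho_1$, an active message from a VN outside $X$ to a CN adjacent to $X$. This message is clean, since otherwise its tree would give a forbidden walk.

Suppose instead that the chain avoids $X$. Then one of the two final predecessors is clean. Otherwise two walks would leave the last VN of the chain through distinct CNs and reach CNs adjacent to $X$. Together they would form a forbidden walk.

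*Step 2: witnesses.* Take a clean active message at an iteration $t\le T$. Apply Theorem V.2 recursively, keeping each chain and its two final predecessors. When fewer than $\rho$ iterations remain, follow active predecessors to iteration $0$. We call the result a *witness*. By (G1) it is a tree embedded in $G-X$. It has at least $2^{\lfloor t/\rho\rfloor}$ leaves at iteration $0$, and these are distinct VNs of $S$.

Let $t\ge T-\rho-\rho_1$, and consider the second branching VN along one branch. It lies within distance $4\rho$ of the root. Three of its edges lead to disjoint parts of the witness, each containing at least
$$M=2^{\lfloor (T-\rho_1)/\rho\rfloor-3}$$
vertices of $S$. Two of these parts are its own branches. The third contains the other branch of the first branching.

*Step 3: counting.* Let $W$ be the subgraph of $G-X$ induced by the vertices within distance $2T$ of $S$. It contains all witnesses and has at most $C_TA$ vertices. Choose $\gamma'$ so that this is at most $\gamma n$.

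A component of $W$ that contains a cycle has $k>g$ vertices. By (G2), it becomes a tree after the removal of at most $k/g+1\le2k/g$ edges. Removing at most $C_TA/g$ edges in all, we obtain a forest $F$.

Call a vertex of $F$ *heavy* if three of its branches each contain at least $M$ vertices of $S$. There are at most $A/M$ heavy vertices. To see this, root each tree of $F$, and keep the vertices whose subtree contains at least $M$ vertices of $S$. They form a rooted forest with at most $A/M$ leaves, and each heavy vertex has at least two children in it.

The witness of a message found in Step 1 either uses a removed edge or lies in $F$. In the second case, Step 2 gives a heavy vertex. So every active message at iteration $T$ is within distance $C+2T$ of a removed edge, or within distance $C$ of a heavy vertex. Since degrees are bounded, their number is at most
$$\frac{C_T\,A}{g}+\frac{C\,A}{M}.$$
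First choose $T$ so that the second term is at most $A/4$. Then choose $g$ so that the first is at most $A/4$. ∎

**Corollary V.1.** Fix an extended decoder, for instance the minimal one with $K=K^*(h)$, and take $g$ from Theorem V.3. For every $\gamma>0$ there is $\delta>0$ such that, on every $(h,g,\gamma)$-graph, the decoder corrects in $O(\log n)$ iterations every received word in which at most $\delta n$ channel values differ from $L$.

*Proof.* At iteration $K$, a message equals $z_K=K$ unless its computation tree contains one of those positions. For small $\delta$, at most $\gamma'n$ messages are then active. Their number halves every $T$ iterations, until it is zero. ∎

### C. Failure below the optimal precision

The unfavorable initial state allowed by the local model can be produced by a bounded number of channel errors.

**Theorem V.4.** Let $h\ge2$. Consider a monotone decoder with $K<K^*(h)$, or saturated MS with any $K$. Let $G$ be an $(h,g,\gamma)$-graph with $g\ge12K+12$, in which $X$ contains a copy $\mathcal D$ of $\mathcal T_h$ that shares no CN with the rest of $X$. Then there is an error pattern, of weight bounded in terms of $d_v$, $h$ and $K$ only, for which the decoded word is wrong at every iteration.

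*Proof.* By Section III, $\mathcal D$ has a trapping barrier. Define the *height* of a VN as half its distance from $\mathcal D$. By (G1), up to height $3K+3$ the graph outside $\mathcal D$ consists of disjoint trees hanging from the CNs of $\mathcal D$.

Build a set $E$ from $\mathcal D$ as follows. On each of the two odd CNs, add one VN of height $1$. For each added VN of height $i<K$, add one VN of height $i+1$ on each of its $d_v-1$ outer CNs. Give the channel value $-L$ to the VNs of $E$, and $L$ to all others.

Every CN within distance $2K-1$ of $\mathcal D$ has an even number of neighbors in $E$. By (M2) and the sign rule at the CNs, the messages from $\mathcal D$ at iteration $t\le K$ therefore equal $-z_t$. At iteration $K$ they all equal $-K$.

Call a message *exposed* if its VN is in $E$, or if its VN has height at most $3K+1$ and it points away from $\mathcal D$. We claim that every other message equals $z_t$ at every iteration $t$, and we use induction on $t$.

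All predecessors of an unexposed message are unexposed, unless it points away from $\mathcal D$ and its VN has height exactly $3K+2$. In that case, follow the path towards $\mathcal D$. Let $w_i$ be the outward message on this path at height $i$ and iteration $t-(3K+2-i)$. For $i>K$, the channel value is $L$, and all predecessors of $w_i$ other than $w_{i-1}$ are unexposed.

If $t\le2K+2$, some $w_i$ with $i\ge K$ is an initial message and equals $z_0$. All later ones then take their noiseless values. If $t>2K+2$, then
$$w_i=\Phi(L;w_{i-1},K,\dots,K)\qquad(i\ge2K+1).$$
By (3), $w_{2K+1}\ge-f(K,-K)\ge0$. Monotonicity then gives $w_{2K+1+j}\ge z_j$, so $w_{3K+2}=K=z_t$. The claim follows.

The outside inputs to the even CNs of $\mathcal D$ are unexposed. From iteration $K$ on, these CNs thus forward messages exactly as in the local model, while the odd CNs send at most $K$. The messages of $\mathcal D$ remain below the barrier forever. Before iteration $K$, the leaves of $\mathcal D$ receive $-z_t$. They never receive a positive value, so their decisions are always wrong. ∎

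By Theorem V.1, such graphs exist for every $g$ and arbitrarily large $n$. Hence $K^*(h)$ is also the least precision at which a monotone decoder can have the guarantee of Corollary V.1.

## VI. Noisy channels

The minimal decoder uses little channel information. With a better core and a suitable $s$, the extended decoder works at any noise level at which the core converges.

Consider a memoryless symmetric channel with outputs in $\{-L,\dots,L\}$. We say that density evolution [14] *converges to saturation* if, on the $(d_v,d_c)$-regular tree, the probability that a message equals the top level tends to one.

We require the core to satisfy (8), with $K_0$ in place of $K$. Saturated MS does so whenever $L<K_0$. This is the regime of two saturation levels proposed in [7]. Bounded channel values play a similar role in the stability analysis of [15].

**Theorem VI.1.** Fix the degrees, a channel, and a monotone core that satisfies (8) and whose density evolution converges to saturation. For every $h\ge2$ there are $s=O(\log h)$ and $g$ such that the extended decoder, with $K=K_0+s+(h-1)^2$, has the following property.

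For every $\gamma>0$ there are $\eta,\kappa>0$ such that, on every $(h,g,\gamma)$-graph with at most $\eta n$ VNs on cycles of length at most $1/\eta$, the block error probability after $O(\log n)$ iterations is at most $e^{-\kappa n}$. The constant in $O(\log h)$ depends only on the degrees, the channel and the core.

*Proof.* Put $\Delta=(d_v-1)(d_c-1)$. For a decoder that satisfies (8), let $\pi_t$ be the probability that a message on the tree is active at iteration $t$. A message at iteration $t+2K$ depends on $\Delta^{2K}$ independent messages of iteration $t$. By Theorem V.2, if it is active then at least two of them are active. Therefore
$$\Delta^{4K}\pi_{t+2K}\le\bigl(\Delta^{4K}\pi_t\bigr)^2.\tag{11}$$

Apply (11) to the core, and denote its probabilities by $\pi^0_t$. Choose $t_0$ with $\Delta^{4K_0}\pi^0_{t_0}\le1/2$. For $s=t_0+2K_0i$ we obtain $\pi^0_s\le2^{-2^i}$.

In the extended decoder, (P4) and (M2) show that magnitudes at iteration $t\ge1$ are at most $K_0+t-1$. All ranks are thus zero up to iteration $s$. With zero ranks we have $\mathrm{sat}_0(\Phi(\lambda;\mathbf m))=\Phi_0(\lambda;\mathrm{sat}_0(\mathbf m))$, because $\Phi_0(\lambda;K_0,\dots,K_0)=K_0$. Clipping also commutes with the CN rule. Up to iteration $s$, the clipped messages are therefore those of the core.

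In particular, a message at iteration $s$ is below $K_0$ with probability $\pi^0_s$. By (1) and (P5), a message at iteration $s+K$ equals $K$ if the $\Delta^K$ messages of iteration $s$ in its tree are all at least $K_0$. Hence, for the extended decoder,
$$\Delta^{4K}\pi_{s+K}\le\Delta^{5K}\,2^{-2^i},\qquad K=K_0+t_0+2K_0i+(h-1)^2 .$$
This is at most $1/2$ for some $i\ge1$ with $i=O(\log h)$. By (11), $\pi_t$ then takes arbitrarily small values.

Take $g$ and $\gamma'$ from Theorem V.3, and choose $t_1$ with $d_v\pi_{t_1}\le\gamma'/4$. For small $\eta$, all but $\gamma'n/4$ messages at iteration $t_1$ have a computation tree without repeated vertices. The number $A$ of active messages at that iteration thus has mean at most $\gamma'n/2$.

Changing one channel value changes $A$ by at most a constant. The bounded differences inequality [16] gives $\Pr(A>\gamma'n)\le e^{-\kappa n}$. When $A\le\gamma'n$, Theorem V.3 completes the decoding, whatever the channel values are. ∎

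## VII. Additional properties

### A. Precision as a function of size

The sets $\mathcal T_h$ have exponentially many VNs. Much smaller sets already force the precision to grow.

**Theorem VII.1.** Let $d_v=3$. For every $K$ there is a connected elementary $(6K+2,2)$ AS that no monotone decoder with saturation level $K$ deactivates.

*Proof.* Consider a ladder of VNs with rungs $1,\dots,2K$ and channel values $-L$. Feed $K$ into the two free edges of the first rung, and $-K$ into those of the last. Iterating from the all $-K$ vector gives a fixed point $\mathbf u$, which is the same on both rails. Let $r$ be its message from rung $K$ to rung $K+1$, and $l$ the opposite message.

Reflect $\mathbf u$ from left to right and change its sign. By (M2), the result is a fixed point for the same boundary inputs and channel values $L$. By (M1), it does not increase under an iteration with channel values $-L$, so it dominates $\mathbf u$. In particular, $l\le-r$.

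Now build the AS. Keep the left half of the ladder, with odd CNs on the free edges of rung $1$. Extend each rail by one junction VN. Attach two copies of the right half to the junctions, rail by rail, and join the last rungs of the two copies to each other. This uses $2K+2+4K$ VNs.

Put $r^-=\min(r,0)$. On the left half, use the messages $\mathbf u$. In each right half, let rung $K+j$ send the minimum of its value in $\mathbf u$ and $\nu^j(r^-)$. Let the junctions send $l$ to the left and $r^-$ to the right. We check that this is a barrier.

The left half has the same inputs as in $\mathbf u$. In the right halves, all inputs are at most those in $\mathbf u$, since $r^-\le r$ and $\nu^K(r^-)=-K$. Moreover, rung $K+j$ has inputs at most $\nu^{j-1}(r^-)$, so by (2) its outputs are at most $\nu^j(r^-)$.

A junction receives $r$ from the left, and $l'=\min(l,\nu(r^-))$ from each right half. Its left output is $f(l',l')\le l'\le l$. Its right outputs equal $f(r,l')$. If $r\ge0$, then $l'\le-r$, and (3) gives $f(r,l')\le0$. If $r<0$, then $l'\le r$, and (2) gives $f(r,l')\le r$. ∎

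A connected elementary set with $b>0$ has finite depth. Since a finite depth is at most the size, we obtain the following.

**Corollary VII.1.** Let $d_v=3$ and $a\ge2$. The least $K$ for which a monotone decoder deactivates all ASs of size at most $a$ that contain no stopping set satisfies
$$\frac{a-2}{6}<K\le(a-1)^2+2 .$$
Thus $\Theta(\log a)$ bits per message are necessary and sufficient.

### B. Other check node rules

Suppose that all CNs use one permutation-invariant rule that multiplies the signs, and whose output magnitude is nondecreasing in the input magnitudes. Quantized Sum-Product, scaled MS and offset MS are examples.

In the local model of an elementary set, an even CN then applies an odd nondecreasing map $\varphi$, and an odd CN sends $\varphi(K)$. The rule $\Phi(\lambda;\varphi(m_1),\dots,\varphi(m_{d_v-1}))$ satisfies (M1) and (M2) if $\Phi$ does. It also satisfies (M3) if messages started from zero can reach $K$. The lower bounds of Theorems III.1 and VII.1 therefore apply to these decoders too.

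## VIII. Conclusions

In the saturated local model, every absorbing set that contains no stopping set can be deactivated by the decoder alone. For monotone decoders, covering all sets of depth at most $h\ge2$ takes exactly $2(h-1)^2+5$ message levels. On the graphs of Definition V.1 with large $g$, this is also the least number of levels that guarantees the correction of a linear number of errors. When these graphs have few short cycles, the rule can be added to Min-Sum with $L<K_0$ at any noise level where its density evolution converges to saturation.

The separation $g$ required by our proof is a large constant, so the results on whole graphs do not directly cover short structured codes. Two other questions remain open: the exact growth of $K$ with the size of the sets, and whether nonmonotone rules can use fewer levels.

## References

[1] C. Di, D. Proietti, I. E. Telatar, T. Richardson and R. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

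[2] T. Richardson, "Error floors of LDPC codes," *Proc. 41st Allerton Conf.*, 2003.

[3] L. Dolecek, Z. Zhang, V. Anantharam, M. Wainwright and B. Nikolić, "Analysis of absorbing sets and fully absorbing sets of array-based LDPC codes," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[4] S. Zhang and C. Schlegel, "Controlling the error floor in LDPC decoding," arXiv:1209.0532.

[5] B. K. Butler and P. H. Siegel, "Error floor approximation for LDPC codes in the AWGN channel," arXiv:1202.2826.

[6] H. Hatami, D. G. M. Mitchell, D. J. Costello and T. E. Fuja, "Performance bounds and estimates for quantized LDPC decoders," arXiv:1911.02762.

[7] A. Tomasoni, S. Bellini and M. Ferrari, "Thresholds of absorbing sets in Low-Density-Parity-Check codes," arXiv:1401.8168.

[8] M. Ferrari, A. Tomasoni and S. Bellini, "Analysis of practical LDPC decoders in Tanner graphs with absorbing sets," *Proc. IEEE Information Theory Workshop*, 2017.

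[9] X. Zhang and P. H. Siegel, "Quantized iterative message passing decoders with low error floor for LDPC codes," arXiv:1212.6465.

[10] S. K. Planjery, D. Declercq, L. Danjean and B. Vasić, "Finite alphabet iterative decoders, Part I: Decoding beyond belief propagation on BSC," arXiv:1207.4800.

[11] D. Burshtein and G. Miller, "Expander graph arguments for message-passing algorithms," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[12] S. B. Korada and R. Urbanke, "Exchange of limits: Why iterative decoding works," arXiv:0802.1327.

[13] A. Dehghan and A. H. Banihashemi, "On the Tanner graph cycle distribution of random LDPC, random protograph-based LDPC, and random quasi-cyclic LDPC code ensembles," *IEEE Trans. Inf. Theory*, vol. 64, no. 6, 2018.

[14] T. Richardson and R. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

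[15] S. Kudekar, T. Richardson and A. Iyengar, "The effect of saturation on belief propagation decoding of LDPC codes," arXiv:1403.3678.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.
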